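# A Parameter-Free Regret Matching Algorithm Faster than $1/T$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret Matching (RM) is a standard tool for solving two-player zero-sum games, in part because it needs no tuning. Meng et al. (2026) showed that a parameter-free smooth RM$^+$ variant has duality gap $O(1/T)$ after $T$ gradient evaluations, and later RM variants have the same worst-case order. We propose Peak-Weighted Smooth Regret Matching$^+$ (PW-SRM$^+$), a deterministic, parameter-free and scale-invariant algorithm. In every normal-form game with payoff range $\Delta$ and at most $D$ actions per player, its duality gap after $T$ gradient evaluations is
$$O\big(\Delta\,(\log D/T)^{3/2}\big).$$
Thus $O(\log D\cdot(\Delta/\varepsilon)^{2/3})$ evaluations give gap $\varepsilon$. The exponent is optimal for deterministic algorithms. Outside the RM family it was attained by Karmarkar, O'Carroll and Sidford, with polylogarithmic factors in $D$ and $1/\varepsilon$; we reduce these to one factor $\log D$. Between evaluations, PW-SRM$^+$ takes explicit RM$^+$ steps on a learned low-rank model of the game. The step size of each action is proportional to the largest accumulated regret that the action has had. We prove that these step sizes, once normalized, have total variation $O(\log D)$, which bounds the cost of keeping the model accurate.

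## 1 INTRODUCTION

Two-player zero-sum games are the basic model of competition, and solving one means finding an approximate Nash equilibrium (NE). Large games are solved by iterative algorithms that access the payoffs only through loss gradients. A gradient evaluation involves the whole payoff matrix, so the number of evaluations is the usual measure of cost.

Regret Matching (Hart and Mas-Colell, 2000), RM$^+$ (Tammelin, 2014) and Predictive RM$^+$ (Farina et al., 2021) are popular for this task, but they guarantee a duality gap of only $O(1/\sqrt T)$. Farina et al. (2023) obtained $O(1/T)$ by keeping the 1-norm of the accumulated regrets above a floor, at the price of a tuned step size. The algorithm MI-SPRM$^+$ of Meng et al. (2026) raises the floor adaptively, and their main theorem gives the rate $O(1/T)$ without tuning.

The rate $1/T$ is not the limit for algorithms with gradient access. For payoffs in $[-1,1]$, Karmarkar et al. (2026) reach gap $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ evaluations. Their algorithm is a nested proximal method, and its bound has polylogarithmic factors in $D$ and $1/\varepsilon$. Such a bound improves on the classical $O(\log D/\varepsilon)$ only when $1/\varepsilon$ is large enough to offset those factors.

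We give a smooth RM$^+$ variant, PW-SRM$^+$, that needs $O(\log D\cdot(\Delta/\varepsilon)^{2/3})$ evaluations and takes only the action sets as input. This improves the rate of Meng et al. (2026) from $T^{-1}$ to $T^{-3/2}$. To our knowledge, it is also the first bound of order $\varepsilon^{-2/3}$, for any algorithm, with a single logarithmic factor.

PW-SRM$^+$ performs several regret updates per evaluation. If every update is counted as an iteration, its rate is $O(\Delta\log D/T)$. This still improves the bound for MI-SPRM$^+$, whose constant is polynomial in $D$.

## 2 RELATED WORK

**General first-order algorithms.** Mirror prox (Nemirovski, 2004) and optimistic methods (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015) give the rate $O(\log D/T)$ when the payoff scale is known. Tsuchiya et al. (2026) obtain $O(\Delta\log D/T)$ without knowing the scale.

Karmarkar et al. (2025) were the first to beat this order, with $\tilde O(\varepsilon^{-8/9})$ evaluations, and Karmarkar et al. (2026) reached $\tilde O(\varepsilon^{-2/3})$. These are the works closest to ours. We take from them the idea of learning the payoff matrix during the run and measuring progress in a weighted Frobenius norm. Kornowski and Shamir (2025) show that deterministic algorithms need $\tilde\Omega(\varepsilon^{-2/3})$ evaluations on sufficiently large games.

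**RM variants.** Zhang et al. (2025) give a scale-invariant extragradient RM$^+$ variant with rate $O(1/T)$. Sullins and Kash (2026) and Nguyen et al. (2026) prove this rate for single-call and alternating versions. Li and Huang (2026a;b) study linear last-iterate convergence of such algorithms, with constants that depend on the game. For payoffs in $[0,1]$, the RM variant of Soleymani and Piliouras (2026) has regret $O(\log D)$ with two players, and hence rate $O(\log D/T)$. We know of no RM variant with a worst-case rate better than $1/T$ and polylogarithmic dependence on $D$.

**Other sources of our techniques.** Our model update is a secant update in the tradition of Broyden (1965), analyzed as online learning in the manner of Jiang et al. (2023). Taking many cheap steps per expensive gradient is known as sliding (Lan, 2016). Averaging the end of an inner loop with its start is the Krasnosel'skiĭ–Mann or Lookahead step (see Chavdarova et al., 2021). Bounding movement through the nonnegativity of the sum of regrets follows Anagnostides et al. (2022). Our monotone weights and their logarithmic potential were suggested by online covering (Buchbinder and Naor, 2009) and by pathwise proofs of Doob's maximal inequalities (Acciaio et al., 2013).

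## 3 PRELIMINARIES

**Two-player zero-sum normal-form games (NFGs).** Player $i\in\{0,1\}$ has $d_i$ actions and chooses $x_i$ in the simplex $\mathcal X_i$. Let $\mathcal X=\mathcal X_0\times\mathcal X_1$ and $D=\max(d_0,d_1)\ge2$. Player 0 pays $x_0^\top Ax_1$ to player 1, and $\Delta=\max_{a,b}A_{ab}-\min_{a,b}A_{ab}$.

For a $d_0\times d_1$ matrix $M$ and a pair of vectors $\xi=[\xi_0;\xi_1]$, put
$$J_M\xi=[M\xi_1;\,-M^\top\xi_0],\qquad\text{so that}\qquad\langle J_M\xi,\xi\rangle=0.\tag{1}$$
The loss gradient at $x$ is $\ell^x=J_Ax$. One *gradient evaluation* returns $\ell^x$ at one profile $x\in\mathcal X$, and the algorithm has no other access to $A$. MI-SPRM$^+$ uses one evaluation per iteration.

**Nash equilibrium.** The duality gap is $dg(x)=\max_{z\in\mathcal X}\langle\ell^x,x-z\rangle$. It lies in $[0,\Delta]$, vanishes exactly at an NE, and can be computed from $\ell^x$. By Eq. (1), the map $x\mapsto\langle\ell^x,x-z\rangle$ is linear.

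**Smooth RM$^+$.** A player keeps a nonnegative vector $\theta$ of accumulated regrets and plays $\pi(\theta)=\theta/\|\theta\|_1$. The instantaneous regret of a strategy $x$ under a loss $\ell$ is $F(\ell,x)=\langle\ell,x\rangle\mathbf 1-\ell$. For every strategy $z$,
$$\langle F(\ell,x),z\rangle=\langle\ell,x-z\rangle,\qquad\langle F(\ell,\pi(\theta)),\theta\rangle=0,\qquad\|F(\ell,x)\|_\infty\le2\|\ell\|_\infty.\tag{2}$$
Smooth RM$^+$ variants add a multiple of $F$ to $\theta$ and project onto $\{\theta\ge0:\|\theta\|_1\ge R\}$. The floor $R$ is fixed in Farina et al. (2023) and grows in Meng et al. (2026).

**Weighted norms.** Products ($\odot$), quotients, maxima and inequalities of vectors are coordinatewise. For a positive vector $w$, write $W=\|w\|_1$ and $p=w/W$; any index on $w$ carries over to $W$ and $p$. Define
$$\|\xi\|_w^2=\sum_a\frac{\xi_a^2}{p_a},\qquad\|g\|_{w,*}^2=\sum_ap_ag_a^2 .$$
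These norms are dual to each other. They satisfy $\|\xi\|_1\le\|\xi\|_w$ and $\|g\|_{w,*}\le\|g\|_\infty$. On pairs, maps such as $F$ and $\pi$ act player by player, and squared weighted norms are summed over the players.

## 4 OUR ALGORITHM

Suppose that the entries of $A$ are at most $B$ in absolute value. For fixed distributions $p_0,p_1$, the weighted Frobenius norm $(\sum_{a,b}p_{0,a}p_{1,b}A_{ab}^2)^{1/2}$ is then at most $B$, whatever the size of the game. A model $M$ of $A$ that is corrected after each wrong prediction therefore makes total squared error $O(B^2)$ on directions of bounded weighted norm.

The difficulty is that the weights must follow the strategies, and each change of weights exposes entries that have not been learned. For multiplicative-weights methods the natural weights are the current strategies. The usual analysis bounds the sum of their squared changes by $O(\log D)$, but gives no such bound on their total variation. We use weights whose total variation is $O(\log D)$.

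**Peak weights.** Each player stores the coordinatewise running maximum $w$ of its accumulated regrets. This vector sets both the step sizes and the floor. With $\mathcal D_w=\{\vartheta\ge0:\|\vartheta\|_1\ge W/8\}$, define
$$P_w(\theta,g)=\arg\min_{\vartheta\in\mathcal D_w}\Big\{-\langle g,\vartheta\rangle+\frac12\sum_a\frac{(\vartheta_a-\theta_a)^2}{w_a}\Big\}=\big[\theta+w\odot(g+\gamma\mathbf 1)\big]^+ .\tag{3}$$
Here $\gamma\ge0$ is the least value for which the 1-norm is at least $W/8$. It is found by sorting. For $w=\mathbf 1$, Eq. (3) is the usual smooth RM$^+$ update.

**The model.** Two operations maintain the weights and the model. Neither increases the rank of $M$.

- RAISE computes $w_i'=\max(w_i,\theta_i)$ for both players, replaces $M$ by $\mathrm{diag}(w_0/w_0')\,M\,\mathrm{diag}(w_1/w_1')$, and then sets $w=w'$.
- SHRINK$(M)$ rescales to norm $B$ each row whose $\|\cdot\|_{w_1,*}$ norm exceeds $B$. It then does the same to the columns, using $\|\cdot\|_{w_0,*}$.

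**Blocks and stages.** Let $\Lambda=\lceil9+3\ln D\rceil$. A stage (Algorithm 1) consists of blocks, each with two gradient evaluations. In a block, the players take extragradient RM$^+$ steps on the model until they have moved too far or have taken $N$ steps. They then evaluate the true gradient at the average of these steps and use it to correct the model and their regrets.

---
**Algorithm 1** STAGE$(B,N)$

1. Set $\eta=1/(512B)$, $K=2^{13}\Lambda N^2$, $M=0$, and $\theta_i=w_i=\mathbf 1$ for both players.
2. For each block $k=1,\dots,K$, do lines 3–9.
3. Set $c=\theta$, $y=\pi(c)$ and $w^0=w$. **Evaluate** $\ell^y$.
4. For $s=1,2,\dots$, take the following *inner step*, where $\tilde\ell(x)=\ell^y+J_M(x-y)$ uses the current $M$.
   - Set $\varphi^s=P_w\big(\theta,\eta F(\tilde\ell(\pi(\theta)),\pi(\theta))\big)$, $\;x^s=\pi(\varphi^s)$ and $\tilde\ell^s=\tilde\ell(x^s)$.
   - Set $\mathrm{drift}=\max_i\|x_i^s-y_i\|_{w_i}$.
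   - Update $\theta\leftarrow P_w(\theta,\eta F(\tilde\ell^s,x^s))$, then RAISE.
   - If $s=N$, or $\mathrm{drift}>1/N$, or $W_i>\frac85W_i^0$ for some $i$, set $n=s$ and leave the loop.
5. Set $\bar x=\frac1n\sum_{s=1}^nx^s$. **Evaluate** $\ell^{\bar x}$.
6. Set $e=n\ell^{\bar x}-\sum_{s=1}^n\tilde\ell^s$, $\;S=n(\bar x-y)$ and $f=n(\ell^{\bar x}-\ell^y)-J_MS$.
7. Update $M\leftarrow\text{SHRINK}\big(M+\frac1{200}\big(f_0(S_1/p_1)^\top-(S_0/p_0)f_1^\top\big)\big)$.
8. Update $\theta\leftarrow P_w\big(\frac{c+\theta}2,\frac\eta2F(e,y)\big)$, then RAISE.
9. Record $n_k=n$ and $\bar x^k=\bar x$.
10. After the last block, return $\hat x=\sum_kn_k\bar x^k/\sum_kn_k$.
---

By linearity, $\ell^{\hat x}$ is a weighted average of evaluated gradients, so $dg(\hat x)$ is known without another evaluation. Algorithm 2 uses this to find the scale $B$.

---
**Algorithm 2** PW-SRM$^+$

1. Let $x^{\rm out}$ be the uniform profile. Evaluate its gradient and set $B=dg(x^{\rm out})$. If $B=0$, stop.
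2. Let $v=\langle\ell_0^{x^{\rm out}},x_0^{\rm out}\rangle$. From now on, subtract $v\mathbf 1$ from each evaluated $\ell_0$ and add $v\mathbf 1$ to each evaluated $\ell_1$.
3. For $j=1,2,\dots$:
   - Set $\hat x=\text{STAGE}(B,2^j)$.
   - If $dg(\hat x)\le B/8^j$, set $x^{\rm out}\leftarrow\hat x$. Otherwise set $B\leftarrow8B$.
---

**Theorem 4.1.** *[Proof is in Section A.] In every two-player zero-sum NFG, PW-SRM$^+$ has the following properties.*

1. *After any number $T\ge1$ of gradient evaluations,*
$$dg(x^{\rm out})\le\Delta\Big(\frac{2^{19}\Lambda}{T}\Big)^{3/2}=O\Big(\Delta\Big(\frac{\log D}{T}\Big)^{3/2}\Big).$$
2. *After any number $T'\ge1$ of inner steps, $dg(x^{\rm out})\le2^{20}\Delta\Lambda/T'$.*
3. *For $0<\varepsilon\le\Delta$, gap $\varepsilon$ is reached with $O(\log D\cdot(\Delta/\varepsilon)^{2/3})$ evaluations. The number of other arithmetic operations is*
$$O\big(\min\{D\log^3D\cdot(\Delta/\varepsilon)^2,\;D^2\log D\cdot\Delta/\varepsilon\}\big).$$
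4. *The generated strategies do not change if the payoffs are shifted by a constant or multiplied by a positive constant.*

**Discussion.** By the lower bound of Kornowski and Shamir (2025), no deterministic algorithm has an exponent larger than $3/2$ with polylogarithmic dependence on $D$. The dependence on $D$ is essential to such statements, because $D$ evaluations reveal the whole matrix.

The saving also applies to running time. Suppose that an evaluation costs $O(D^2)$ operations. Then the total time never exceeds the order $D^2\log D\cdot\Delta/\varepsilon$ of mirror prox on a dense matrix. It falls to $O(D^2\log D\cdot(\Delta/\varepsilon)^{2/3})$ once $D\ge\log^2D\cdot(\Delta/\varepsilon)^{4/3}$.

PW-SRM$^+$ is a game solver in which both players share a model, whereas the players of MI-SPRM$^+$ share only a scalar test and use less memory. We claim no regret bound against an arbitrary opponent. Our numerical constants are large and have not been optimized, and we report no experiments.

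## 5 CONCLUSIONS

We have shown that a parameter-free, scale-invariant smooth RM$^+$ variant has duality gap $O(\Delta(\log D/T)^{3/2})$ after $T$ gradient evaluations. The main tool is the use of peak regrets as step sizes. Growth of these weights forces negative regret, and a zero-sum game allows only $O(\log D)$ of it. We leave open whether the remaining factor $\log D$ in the number of evaluations is necessary, and whether the method extends to extensive-form games.

## A PROOF OF THEOREM 4.1

The theorem follows from a guarantee for one stage.

**Lemma A.1.** *[Proof is in Section A.1.] If $\max_{a,b}|A_{ab}|\le B$ and $N\ge1$ is an integer, then STAGE$(B,N)$ returns $\hat x$ with $dg(\hat x)\le B/N^3$.*

*Proof of Theorem 4.1.* Assume that the uniform profile is not an NE, since otherwise there is nothing to prove. Line 2 of Algorithm 2 replaces $A$ by $A-v\mathbf 1\mathbf 1^\top$, which preserves duality gaps. As $v$ is an average of entries, we may assume $\max_{a,b}|A_{ab}|\le\Delta$. A stage is well defined for every $B>0$, because $P_w$ never returns zero.

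Let $B_j$ be the value of $B$ after $j$ stages. We claim that, at that time,
$$dg(x^{\rm out})\le B_j/8^j\qquad\text{and}\qquad B_j\le8\Delta.\tag{4}$$
Both hold for $j=0$, and both are preserved by a stage that passes its test. If stage $j$ fails, then $x^{\rm out}$ is unchanged and $B_j/8^j=B_{j-1}/8^{j-1}$. Lemma A.1 also gives $B_{j-1}<\Delta$ in that case, so $B_j<8\Delta$. This proves Eq. (4).

Stage $j$ has $2^{13}\Lambda4^j$ blocks, each with two evaluations and at most $2^j$ inner steps. Hence the run up to the end of stage $j$ uses at most $2^{15}\Lambda4^j$ evaluations and $2^{14}\Lambda8^j$ inner steps. If exactly $j$ stages are complete, then
$$T\le2^{17}\Lambda4^j,\qquad T'\le2^{17}\Lambda8^j.$$
Substituting into $dg(x^{\rm out})\le8\Delta/8^j$ gives parts 1 and 2.

For part 3, it suffices to complete $\lceil\log_8(8\Delta/\varepsilon)\rceil$ stages, which gives the number of evaluations. If $M$ is stored densely, each inner step and each block update costs $O(D^2)$. This gives the second term of the minimum.

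Alternatively, store $M=XY^\top$, where $X$ and $Y$ have at most $2K$ columns. RAISE and SHRINK only rescale rows of $X$ and $Y$. An inner step costs $O(DK)$, since $\ln D\le K$. The norms in SHRINK are computed from weighted Gram matrices of the factors in $O(DK^2)$ operations, counting a square root as one operation. As $N\le K$, a stage costs $O(DK^3)$. Summing over the stages gives the first term.

For part 4, a shift of the payoffs is removed in line 2. A positive factor multiplies $B$, $M$, $e$, $f$ and all losses, and divides $\eta$. It therefore changes neither $\theta$, nor $w$, nor the outcome of any test. $\square$

### A.1 PROOF OF LEMMA A.1

From now on, assume $\max_{a,b}|A_{ab}|\le B$. For one player, write
$$|\xi|_w^2=\frac{\|\xi\|_w^2}{W^2}=\frac1W\sum_a\frac{\xi_a^2}{w_a}.$$
Given a comparator strategy $z$, define the potential
$$V(\theta,w)=4|\theta|_w^2-\sum_az_a\Big(\frac{\theta_a}{w_a}+\frac54\ln w_a\Big).$$
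For pairs, $|\cdot|_w^2$ and $V$ are summed over the players. We measure the growth of the weights by
$$G(w)=\ln\frac{W_0W_1}{d_0d_1}.$$

Let $V_k$ and $G_k$ be the values at the start of block $k$, with $k=K+1$ denoting the end of the stage. Thus $0=G_1\le\dots\le G_{K+1}$. Let $\mathcal E_k$ be the value of $\|e\|_{w,*}^2$ at line 6 of block $k$.

**Lemma A.2.** *[Proof is in Section A.3.] For each block $k$ there is a number $\Pi_k\ge0$ such that, for all $z\in\mathcal X$,*
$$\frac{\eta n_k}2\langle\ell^{\bar x^k},\bar x^k-z\rangle\le V_k-V_{k+1}-2(G_{k+1}-G_k)-\Pi_k+60\eta^2\mathcal E_k.$$
*If the block ends with $\mathrm{drift}>1/N$, then $\Pi_k\ge1/(6400N^2)$.*

**Lemma A.3.** *[Proof is in Section A.4.] $\sum_{k=1}^K\mathcal E_k\le1000B^2(1+G_{K+1})$.*

*Proof of Lemma A.1.* Write $G=G_{K+1}$ and $H=\sum_kn_k$. The initialization gives $V_1=6$. After the last RAISE, each player has $\theta_a\le w_a\le W$. Therefore
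$$V_{K+1}\ge-2-\tfrac54\ln(W_0W_1)\ge-2-\tfrac52\ln D-\tfrac54G.$$
Lemma A.3 and $\eta B=1/512$ give $60\eta^2\sum_k\mathcal E_k\le(1+G)/4$.

Sum Lemma A.2 over the blocks, use the linearity of $x\mapsto\langle\ell^x,x-z\rangle$, and maximize over $z$. The coefficient of $G$ on the right is $\frac54-2+\frac14=-\frac12$, so
$$\frac{\eta H}2\,dg(\hat x)+\frac G2+\sum_k\Pi_k\le\frac{33}4+\frac52\ln D\le\Lambda.\tag{5}$$

All three terms on the left are nonnegative. Hence at most $6400\Lambda N^2$ blocks end with $\mathrm{drift}>1/N$. Also $G\le2\Lambda$, and $\ln\frac85>\frac25$, so at most $5\Lambda$ blocks end with some $W_i>\frac85W_i^0$.

All other blocks have $n_k=N$, and there are at least $(8192-6405)\Lambda N^2\ge1024\Lambda N^2$ of them. Thus $H\ge1024\Lambda N^3$, and Eq. (5) gives
$$dg(\hat x)\le\frac{2\Lambda}{\eta H}\le\frac B{N^3}.\qquad\square$$

### A.2 AUXILIARY LEMMAS

The first two lemmas concern one player. Part (c) below is the reason for using peak weights: raising them lowers the potential in proportion to their logarithmic growth.

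**Lemma A.4.** *Let $0\le\theta\le w$ and $\|g\|_\infty\le1/16$. Put $\theta'=P_w(\theta,g)$, $w'=\max(w,\theta')$ and $R=W/8$.*

*(a) We have $\theta'\le w'\le\frac54w$, $\;\pi(\theta')\le10p$ and $\|\theta'\|_1\ge W'/10$.*

*(b) For every $\vartheta\in\mathcal D_w$,*
$$\frac1R\langle g,\vartheta-\theta'\rangle\le4\big(|\vartheta-\theta|_w^2-|\vartheta-\theta'|_w^2-|\theta'-\theta|_w^2\big).\tag{6}$$
*In particular,*
$$\langle g,z-\theta'/R\rangle\le V(\theta,w)-V(\theta',w)-4|\theta'-\theta|_w^2.\tag{7}$$

*(c) $V(\theta',w')\le V(\theta',w)-4\ln(W'/W)$.*

*(d) $V(\theta,w'')\le V(\theta,w)$ for every $w''\ge w$.*

*Proof.* (a) With $\gamma=3/16$, the vector in Eq. (3) is at least $w/8$. So the actual $\gamma$ is at most $3/16$, and $\theta'\le(1+\frac1{16}+\frac3{16})w$. The other claims follow from this and $\|\theta'\|_1\ge W/8$.

(b) Optimality in Eq. (3) gives
$$\langle g,\vartheta-\theta'\rangle\le\sum_a\frac{(\theta_a'-\theta_a)(\vartheta_a-\theta_a')}{w_a}=\frac W2\big(|\vartheta-\theta|_w^2-|\vartheta-\theta'|_w^2-|\theta'-\theta|_w^2\big).$$
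Dividing by $R$ gives Eq. (6). For Eq. (7), take $\vartheta=Rz$ and expand the first two squares.

(c) For a fixed $u\ge0$, the function $\omega\mapsto u/\omega+\frac54\ln\omega$ is nondecreasing on positive $\omega\ge\frac45u$. By (a), passing from $w$ to $w'$ therefore does not increase the part of $V$ that depends on $z$. For the quadratic part,
$$4|\theta'|_w^2-4|\theta'|_{w'}^2\ge\frac4W\sum_{a:\,\theta_a'>w_a}\frac{\theta_a'}{w_a}(\theta_a'-w_a)\ge4\,\frac{W'-W}W\ge4\ln\frac{W'}W.$$

(d) The same monotonicity applies because $\theta\le w$, and $|\theta|_{w''}\le|\theta|_w$. $\square$

**Lemma A.5.** *For a strategy $x$ and any $\ell$, we have $\|F(\ell,x)\|_{w,*}\le\|x\|_w\|\ell\|_{w,*}$. For nonzero $\theta,\theta'\ge0$,*
$$\|\pi(\theta')-\pi(\theta)\|_w\le\frac{W}{\|\theta'\|_1}\,\|\pi(\theta)\|_w\,|\theta'-\theta|_w.$$

*Proof.* Let $\ell'=\ell-\langle\ell,p\rangle\mathbf 1$, so that $\|\ell'\|_{w,*}\le\|\ell\|_{w,*}$. Then
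$$\|F(\ell,x)\|_{w,*}^2=\|\ell'\|_{w,*}^2+\langle\ell',x-p\rangle^2\le\|\ell'\|_{w,*}^2\big(1+\|x-p\|_w^2\big)=\|\ell'\|_{w,*}^2\|x\|_w^2.$$

Since $\langle\ell,\xi-\langle\mathbf 1,\xi\rangle x\rangle=-\langle F(\ell,x),\xi\rangle$, duality gives $\|\xi-\langle\mathbf 1,\xi\rangle x\|_w\le\|x\|_w\|\xi\|_w$. Take $x=\pi(\theta)$ and $\xi=\theta'-\theta$. For this choice, $\xi-\langle\mathbf 1,\xi\rangle x=\|\theta'\|_1(\pi(\theta')-\pi(\theta))$. $\square$

Call $M$ *$w$-bounded* if its rows have $\|\cdot\|_{w_1,*}$ norm at most $B$ and its columns have $\|\cdot\|_{w_0,*}$ norm at most $B$. For such a matrix,
$$\|(J_M\xi)_i\|_\infty\le B\|\xi_{1-i}\|_{w_{1-i}}.\tag{8}$$
The matrix $A$ is $w$-bounded for every $w$. The output of SHRINK is $w$-bounded for the current $w$, because shrinking columns cannot enlarge rows. RAISE turns a $w$-bounded matrix into a $w'$-bounded one, because $w_a/w_a'\le1$ and $p_a'(w_a/w_a')^2\le p_a$ for each player and action.

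Within a block, let $(\theta^s,w^s,M^s)$ be the state after inner step $s$. The value $s=0$ denotes the start of the block, so $\theta^0=c$. Put $\xi^s=x^s-y$. The definitions give $\ell^{x^s}-\tilde\ell^s=J_{A-M^{s-1}}\xi^s$, and hence
$$e=\sum_{s=1}^nJ_{A-M^{s-1}}\xi^s,\qquad S=\sum_{s=1}^n\xi^s,\qquad f=J_{A-M^n}S.\tag{9}$$

**Lemma A.6.** *Initially and after every RAISE, $M$ is $w$-bounded, $0\le\theta_i\le w_i$ and $\|\theta_i\|_1\ge W_i/10$. Every call of $P_w$ satisfies the hypotheses of Lemma A.4, and every model loss in line 4 has sup norm at most $7B$. Moreover, in every block and for both players,*
$$W_i^n\le2W_i^0,\qquad\|y_i\|_{w_i^s}^2\le16\ \ (s<n),\qquad\|y_i\|_{w_i^n}^2\le20,\tag{10}$$
$$\sum_{s=1}^n\|\xi_i^s\|_{w_i^{s-1}}\le7,\qquad\|S_i\|_{w_i^n}\le10.\tag{11}$$

*Proof.* We use induction along the run; the initial state has the stated properties. Note that a strategy $x\le\kappa p$ satisfies $\|x\|_w^2\le\kappa$.

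If inner step $s$ is executed, then $W_i^{s-1}\le\frac85W_i^0$. Thus $y_i\le10w_i^0/W_i^0\le16p_i^{s-1}$. Let $x$ be any profile with $x_i\le10p_i^{s-1}$ for both players. Since $x_i$ and $y_i$ are nonnegative,
$$\|x_i-y_i\|_{w_i^{s-1}}^2\le\|x_i\|_{w_i^{s-1}}^2+\|y_i\|_{w_i^{s-1}}^2\le26.$$
By Eq. (8), $\|\tilde\ell(x)\|_\infty\le(1+\sqrt{26})B\le7B$. Hence $\|\eta F(\tilde\ell(x),x)\|_\infty\le14/512<1/16$. This applies first to $x=\pi(\theta^{s-1})$ and then, by Lemma A.4(a), to $x=x^s$. Lemma A.4(a) also restores the properties of the state after RAISE.

At the end of the loop, $W_i^n\le\frac54\cdot\frac85W_i^0=2W_i^0$. So $y_i\le20p_i^n$, which completes Eq. (10).

The drift test did not fire before step $n$, so the sum in Eq. (11) is at most $(n-1)/N+\sqrt{26}\le7$. We also have $\|\cdot\|_{w_i^n}\le\sqrt2\,\|\cdot\|_{w_i^{s-1}}$, because $w_i^n\ge w_i^{s-1}$ and $W_i^n\le2W_i^{s-1}$. Hence $\|S_i\|_{w_i^n}\le7\sqrt2<10$.

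Finally, Eqs. (8), (9) and (11) give $\|e\|_\infty\le14B$. The regret vector in line 8 therefore has sup norm at most $14/512$. Since $(c+\theta^n)/2\le w^n$, Lemma A.4(a) applies there too and gives the properties of the state for the next block. $\square$

### A.3 PROOF OF LEMMA A.2

By linearity and Eqs. (1) and (9),
$$n\langle\ell^{\bar x},\bar x-z\rangle=\sum_{s=1}^n\langle\ell^{x^s},x^s-z\rangle=\sum_{s=1}^n\langle\tilde\ell^s,x^s-z\rangle+\langle e,y-z\rangle.\tag{12}$$
We bound the two terms in turn.

**The inner steps.** Fix $s$. Write $w=w^{s-1}$, $\theta=\theta^{s-1}$, $x=\pi(\theta)$ and $R_i=W_i/8$. Let $g=\eta F(\tilde\ell(x),x)$ and $g'=\eta F(\tilde\ell^s,x^s)$ be the two regret vectors used in the step. Put
$$\mu_s=|\varphi^s-\theta|_w,\qquad\nu_s=|\theta^s-\varphi^s|_w.$$
By Eq. (2), each player satisfies
$$\eta\langle\tilde\ell_i^s,x_i^s-z_i\rangle=\Big\langle g_i',z_i-\frac{\theta_i^s}{R_i}\Big\rangle+\frac{\langle g_i,\theta_i^s-\varphi_i^s\rangle}{R_i}+\frac{\langle g_i'-g_i,\theta_i^s-\varphi_i^s\rangle}{R_i}.$$
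Apply Eq. (7) to the first term, Eq. (6) with $\vartheta=\theta_i^s$ to the second, and Cauchy–Schwarz to the third. Summing over the players gives
$$\eta\langle\tilde\ell^s,x^s-z\rangle\le V(\theta,w)-V(\theta^s,w)-4\mu_s^2-4\nu_s^2+8\|g'-g\|_{w,*}\,\nu_s.\tag{13}$$

To bound the last term, write
$$(g_i'-g_i)/\eta=F\big(\tilde\ell_i^s-\tilde\ell_i(x),x_i^s\big)+\langle\tilde\ell_i(x),x_i^s-x_i\rangle\mathbf 1.$$
By Eq. (8) and Lemma A.6, its sup norm is at most $2B\|x_{1-i}^s-x_{1-i}\|_{w_{1-i}}+7B\|x_i^s-x_i\|_{w_i}$. Lemma A.5 gives $\|x^s-x\|_w\le8\sqrt{10}\,\mu_s$. Hence
$$8\|g'-g\|_{w,*}\le8\cdot9\eta B\cdot8\sqrt{10}\,\mu_s\le4\mu_s.$$
Since $4\mu_s\nu_s\le4\mu_s^2+\nu_s^2$, the last three terms of Eq. (13) total at most $-3\nu_s^2$. Apply Lemma A.4(c) to each RAISE and sum over $s$:
$$\eta\sum_{s=1}^n\langle\tilde\ell^s,x^s-z\rangle\le V_k-V(\theta^n,w^n)-4\big(G(w^n)-G_k\big)-3\nu_n^2.\tag{14}$$

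**The correction.** Now write $w=w^n$, $R_i=W_i/8$, $m=(c+\theta^n)/2$ and $g=\frac\eta2F(e,y)$. Let $\theta^+=P_w(m,g)$, and put
$$h=|\theta^n-c|_w,\qquad\rho=|\theta^+-m|_w.$$
Since $\langle g_i,c_i\rangle=0$, Eq. (7) gives
$$\begin{aligned}
\frac\eta2\langle e,y-z\rangle&=\sum_i\Big(\Big\langle g_i,z_i-\frac{\theta_i^+}{R_i}\Big\rangle+\frac{\langle g_i,\theta_i^+-m_i\rangle}{R_i}+\frac{\langle g_i,m_i-c_i\rangle}{R_i}\Big)\\
&\le V(m,w)-V(\theta^+,w)-4\rho^2+8\|g\|_{w,*}\,\rho+4\|g\|_{w,*}\,h\\
&\le V(m,w)-V(\theta^+,w)+12\|g\|_{w,*}^2+h^2/2.
\end{aligned}$$

Lemma A.5 and Eq. (10) give $\|g\|_{w,*}^2\le5\eta^2\mathcal E_k$. By the parallelogram identity and Lemma A.4(d),
$$V(m,w)=\tfrac12V(c,w)+\tfrac12V(\theta^n,w)-h^2\le\tfrac12V_k+\tfrac12V(\theta^n,w)-h^2.$$
By Lemma A.4(c), $V(\theta^+,w)\ge V_{k+1}+4(G_{k+1}-G(w^n))$. Therefore
$$\frac\eta2\langle e,y-z\rangle\le\tfrac12V_k+\tfrac12V(\theta^n,w^n)-V_{k+1}-4\big(G_{k+1}-G(w^n)\big)-\frac{h^2}2+60\eta^2\mathcal E_k.\tag{15}$$
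Add half of Eq. (14) to Eq. (15) and use Eq. (12). This proves the inequality of the lemma with $\Pi_k=(h^2+\nu_n^2)/2$.

**Blocks that end by drift.** Since $w^n\le\frac54w^{n-1}$, we have $|\cdot|_{w^{n-1}}\le\frac54|\cdot|_{w^n}$. By Lemma A.5 and Eq. (10), each player satisfies
$$\|x_i^n-y_i\|_{w_i^{n-1}}\le8\cdot4\,|\varphi_i^n-c_i|_{w_i^{n-1}}\le32\big(\nu_n+\tfrac54h\big)\le40(\nu_n+h)\le80\sqrt{\Pi_k}.$$
If the drift exceeds $1/N$, then $\Pi_k\ge1/(6400N^2)$. $\square$

### A.4 PROOF OF LEMMA A.3

Give matrices the inner product $\langle X,Y\rangle_w=\sum_{a,b}p_{0,a}p_{1,b}X_{ab}Y_{ab}$. Let $\Gamma=\langle A-M,A-M\rangle_w$ for the current $M$ and $w$. Initially $\Gamma\le B^2$, and $\Gamma$ changes only in RAISE and in line 7.

**The effect of RAISE.** Suppose that RAISE takes $(M,w)$ to $(M',w')$. Fix an entry $(a,b)$, and let $\omega=w_{0,a}w_{1,b}$ and $\omega'=w_{0,a}'w_{1,b}'$. Then $M_{ab}'=(\omega/\omega')M_{ab}$, so convexity of the square gives
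$$\omega'(A_{ab}-M_{ab}')^2\le\omega(A_{ab}-M_{ab})^2+(\omega'-\omega)A_{ab}^2.$$
Summing over the entries and dividing by $W_0'W_1'$ shows that $\Gamma$ increases by at most
$$B^2\Big(1-\frac{W_0W_1}{W_0'W_1'}\Big)\le B^2\big(G(w')-G(w)\big).$$

**The effect of line 7.** Here $w=w^n$. Let $Z=f_0(S_1/p_1)^\top-(S_0/p_0)f_1^\top$. By Eqs. (9) and (11),
$$\langle A-M,Z\rangle_w=\|f\|_{w,*}^2,\qquad\langle Z,Z\rangle_w\le2\sum_i\|f_i\|_{w_i,*}^2\|S_{1-i}\|_{w_{1-i}}^2\le200\|f\|_{w,*}^2.$$
Adding $Z/200$ to $M$ therefore lowers $\Gamma$ by at least $\|f\|_{w,*}^2/200$. Each half of SHRINK is the nearest-point projection, in this inner product, onto a closed convex set containing $A$. So SHRINK does not increase $\Gamma$.

Since $\Gamma\ge0$, we conclude that
$$\sum_{\text{blocks}}\|f\|_{w^n,*}^2\le200B^2(1+G_{K+1}).\tag{16}$$

**Comparing $e$ with $f$.** By Eq. (9), in block $k$,
$$e-f=\sum_{s=1}^nJ_{M^n-M^{s-1}}\xi^s.$$
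Fix $s$ and consider the component of player 0. Write $M=M^{s-1}$, $w=w^{s-1}$, $w'=w^n$ and $\xi=\xi_1^s$. Put $\alpha=w_0/w_0'$, $\beta=w_1/w_1'$ and $\lambda_i=\ln(W_i'/W_i)$. Only RAISE changes the model during the inner loop, so $M^n=\mathrm{diag}(\alpha)M\,\mathrm{diag}(\beta)$. Thus
$$(M-M^n)\xi=(\mathbf 1-\alpha)\odot M\xi+\alpha\odot M\big((\mathbf 1-\beta)\odot\xi\big).$$

By Eq. (8), the squared $\|\cdot\|_{w_0',*}$ norm of the first term is at most
$$B^2\|\xi\|_{w_1}^2\sum_ap_{0,a}'(1-\alpha_a)=B^2\|\xi\|_{w_1}^2\Big(1-\frac{W_0}{W_0'}\Big)\le\lambda_0B^2\|\xi\|_{w_1}^2.$$

For the second term, use $p_{0,a}'\alpha_a^2\le p_{0,a}$, the bound on the columns of $M$, and Cauchy–Schwarz. Its squared norm is at most
$$B^2\|(\mathbf 1-\beta)\odot\xi\|_1^2\le B^2\|\xi\|_{w_1}^2\sum_bp_{1,b}(1-\beta_b)^2\le B^2\|\xi\|_{w_1}^2\,\frac{W_1'-W_1}{W_1}\le2\lambda_1B^2\|\xi\|_{w_1}^2.$$
The last step uses $W_1'\le2W_1$, which follows from Eq. (10).

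Now $(\sqrt{\lambda_0}+\sqrt{2\lambda_1})^2\le3(\lambda_0+\lambda_1)\le3(G_{k+1}-G_k)$. The same argument applies to player 1 after transposing. Summing over $s$ with Eq. (11) gives
$$\|e_i-f_i\|_{w_i^n,*}\le7B\sqrt{3(G_{k+1}-G_k)},\qquad i=0,1.$$
Hence $\mathcal E_k\le2\|f\|_{w^n,*}^2+588B^2(G_{k+1}-G_k)$. Together with Eq. (16), this yields
$$\sum_{k=1}^K\mathcal E_k\le400B^2(1+G_{K+1})+588B^2G_{K+1}\le1000B^2(1+G_{K+1}).\qquad\square$$
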